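# Stability and performance limits of diffusion adaptive filters in feedback loops

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projected, normalized diffusion LMS filter with fixed weights when each node uses its estimate for certainty-equivalence state feedback. The common parameter drifts in a known compact convex set of diameter $\Delta$, and the regressors grow at most linearly in the state. We show that worst-case stability at a node with positive self-weight is governed by the random walk on the network. For drift $\Delta/\tau$ per step and small step sizes, the threshold is reached when the walk makes on the order of $\Delta^2$ visits to its starting node in $\tau$ steps. Without noise or drift, the node is stable for every parameter set if and only if it is recurrent. On a fixed finite doubly stochastic network, with linear feedback, Gaussian noise and slow exogenous drift, we derive a closed-loop tracking bound from a joint rank condition on the control designs. For identical linear-quadratic plants with invertible state matrices, this condition is necessary and sufficient for an excess cost linear in the drift rate. When it holds, diffusion without probing is minimax optimal up to a constant independent of the network, even against centralized controllers.

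**Keywords** distributed adaptive filters, LMS, distributed adaptive control, recurrence, cooperative excitation

## 1 Introduction

In a diffusion network, each node corrects its parameter estimate with its own data and averages the result with those of its neighbors [1, 2]. When the nodes are controllers, the estimates also determine the inputs, and hence the future data. One then wants to know on which networks the coupled system is stable, and how well it performs.

The closest earlier work falls into three groups. The first concerns filtering with dependent signals. Chen, Liu and Guo [3], building on [4], proved stability and tracking bounds for diffusion LMS under a cooperative excitation condition. Xie and Guo [5] weakened that condition; see [6] for recent developments. This theory admits feedback signals, but takes their excitation as a hypothesis, and [3] lists the combination with adaptive control as an open problem. Cooperative adaptive control of deterministic continuous-time plants with constant parameters is treated in [7].

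The second group concerns a single plant, for which adaptive stabilization is classical [8, 9]. Bartos et al. [10] prove stability of LMS-based linear-quadratic (LQ) control for bounded disturbances and a small parameter set, leaving optimality open. Luo, Gupta and Kolar [11] obtain the optimal regret rate under a total-variation budget, using probing noise and given stabilizing controllers.

The third group concerns exploration with constant parameters. A single LQ loop generally does not identify its plant and must explore [12, 13]. Shared or known structure can reduce or remove this need [14, 15]. The idea that diverse objectives can replace exploration appears in episodic reinforcement learning [16, 17].

Closing the loop around a diffusion filter raises two further difficulties. A node whose plant is diverging must learn quickly, while its neighbors keep pulling its estimate back. Moreover, the excitation depends on the very estimates whose accuracy it is supposed to guarantee.

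We resolve the first difficulty up to constants, on every finite or countable weighted digraph with self-loops (Theorems 1 and 2). The relevant quantity is the Green function of the network. Fast mixing improves the filtering estimates of [3], but it harms worst-case feedback stability: rings and planar grids have stability margins independent of their size, whereas the margin of the complete graph is proportional to $1/n$.

For the second difficulty, we fix a finite network with linear loops, Gaussian noise and slow exogenous drift. We replace the hypothesis on the signals by an algebraic condition on the control designs (Theorem 3). For identical LQ plants with invertible state matrices, we show that this condition is necessary for the resulting cost rate, and that no controller improves on that rate (Theorem 4). No initial stabilizing controller is required, and the parameter set need not be small.

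Section 2 states the results. Sections 3–5 contain the proofs, and Section 6 concludes.

## 2 The main results

### 2.1 Problem formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

The network is a stochastic matrix $W=(a_{ij})$ on a finite or countable set of nodes. The parameter $\theta_k\in\mathbb R^{d\times m}$ lies in a known compact convex set $\Theta$ of diameter at most $\Delta$. Node $i$ observes $\varphi_k^i\in\mathbb R^m$ and $y_{k+1}^i\in\mathbb R^d$, where
$$y_{k+1}^i=\theta_k\varphi_k^i+w_{k+1}^i,\qquad |\theta_{k+1}-\theta_k|\le\gamma. \tag{1}$$
From arbitrary deterministic $\vartheta_0^i\in\Theta$, it computes
$$e_{k+1}^i=y_{k+1}^i-\vartheta_k^i\varphi_k^i,\qquad g_k^i=\frac{\mu}{1+\mu|\varphi_k^i|^2},$$
$$\hat\theta_{k+1}^i=\Pi_\Theta\big[\vartheta_k^i+g_k^ie_{k+1}^i\varphi_k^{i\top}\big],\qquad \vartheta_{k+1}^i=\sum_j a_{ij}\hat\theta_{k+1}^j. \tag{2}$$
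Here $\mu>0$ and $\Pi_\Theta$ is the Euclidean projection. This is the filter of [3] for vector observations, with a projection added and with $1+\mu|\varphi|^2$ in place of $1+|\varphi|^2$.

### 2.2 Definitions and assumptions

A certainty-equivalence controller makes the estimated model stable, so that the true state is driven by the prediction error.

**Definition 1.** Let $\alpha\ge2$. Node $i$ carries an *$\alpha$-loop* if it has a state $x_k^i\in\mathbb R^d$, with $x_0^i$ deterministic, such that
$$x_{k+1}^i=F_i(\vartheta_k^i)x_k^i+e_{k+1}^i,\qquad |\varphi_k^i|\le\alpha|x_k^i|. \tag{3}$$
We require that $F_i$ and some symmetric matrix function $P_i$ be $\alpha$-Lipschitz on $\Theta$ and satisfy
$$\alpha^{-1}I\le P_i\le\alpha I,\qquad F_i^\top P_iF_i\le(1-\alpha^{-1})P_i. \tag{4}$$

For example, the scalar system
$$x_{k+1}=\theta_k\varphi_k+u_k+w_{k+1},\qquad u_k=\tfrac12x_k-\vartheta_k\varphi_k,\qquad |\varphi_k|\le|x_k|, \tag{5}$$
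is a $2$-loop with $y_{k+1}=x_{k+1}-u_k$.

**Definition 2.** The *Green function* of node $i$ is
$$G_i(\tau)=\sum_{t=0}^{\tau-1}(W^t)_{ii}.$$
It is the expected number of visits to $i$ before time $\tau$ by the Markov chain $W$ started at $i$. The node is *recurrent* if $G_i(\infty)=\infty$.

**Assumption 1** (Noise). The noises are adapted to a filtration $\{\mathcal F_k\}$, and $\mathbb E[\exp(|w_{k+1}^j|^2/\nu)\mid\mathcal F_k]\le\mathrm e$ for all $j,k$. The value $\nu=0$ means that there is no noise.

The remaining assumptions are used only for the performance results.

**Assumption 2** (Connectivity). There are $n<\infty$ nodes, and $W$ is irreducible and doubly stochastic with positive diagonal. Consequently $\lambda_{\rm gap}=\|W-n^{-1}\mathbf 1\mathbf 1^\top\|<1$.

**Assumption 3** (Linear loops). Every node carries an $\alpha$-loop with $x_0^i=0$ and $\varphi_k^i=\Psi_i(\vartheta_k^i)x_k^i$, where $\Psi_i$ is $\alpha$-Lipschitz and $\|\Psi_i\|\le\alpha$. The $w_k^i$ are independent $N(0,I_d)$ vectors.

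**Assumption 4** (Cooperative excitation of the designs).
$$\lambda(\Theta):=\min_{\theta\in\Theta}\lambda_{\min}\Big(\sum_{i=1}^n\Psi_i(\theta)\Psi_i(\theta)^\top\Big)>0. \tag{6}$$

**Remark 1.** Condition (6) can be checked before the system is run. When $m>d$, no node can satisfy it alone.

**Definition 3.** Fix a compact set $\Theta_0$. The class $\mathcal P(\gamma)$ consists of the $\Theta_0$-valued processes that are independent of the noises and satisfy
$$|\theta_{k+1}-\theta_k|\le\gamma,\qquad \|\theta_{k+h}-\theta_k\|_p\le\gamma\sqrt{ph}\quad(k\ge0,\ h\ge1,\ p\ge2).$$

This is the random-walk scaling used in [3].

**The LQ problem.** Consider $n$ copies of one plant,
$$x_{k+1}^i=A_kx_k^i+B_ku_k^i+w_{k+1}^i,\qquad \theta_k=[A_k,B_k],\qquad x_0^i=0,$$
with independent $N(0,I_d)$ noises. Node $i$ has cost weights $\beta^{-1}I\le Q_i,R_i\le\beta I$. Let $P_i(\theta)$ be the stabilizing Riccati solution and $K_i(\theta)$ the optimal gain.

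These functions are smooth in $(A,B,Q_i,R_i)$ at stabilizable pairs. On a compact convex set of such pairs, the law
$$u_k^i=K_i(\vartheta_k^i)x_k^i \tag{7}$$
therefore satisfies Assumption 3, with $y_{k+1}^i=x_{k+1}^i$, $\Psi_i=\mathrm{col}(I,K_i)$ and $F_i(\theta)=\theta\Psi_i(\theta)$. Define
$$J_T=\sum_i\mathbb E\Big[\sum_{k<T}\big(x_k^{i\top}Q_ix_k^i+u_k^{i\top}R_iu_k^i\big)+x_T^{i\top}P_i(\theta_T)x_T^i\Big].$$
Let $J_T^\circ$ be the least cost of a controller that is told the entire parameter path in advance. The *excess cost* of a controller is
$$\mathcal R(\gamma)=\sup_{\mathcal P(\gamma)}\ \limsup_{T\to\infty}\frac{J_T-J_T^\circ}{nT}.$$
Let $\mathcal R^*(\gamma)$ be its infimum over all causal, possibly randomized controllers that observe all $n$ states.

### 2.3 The main theorems

**Theorem 1** (Stability). There are $C>1$ and $\rho\in(0,1)$, depending only on $\alpha$, with the following property. Let Assumption 1 hold, let node $i$ carry an $\alpha$-loop, and let $p\ge1$. If an integer $\tau\ge1$ satisfies
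$$a_{ii}G_i(\tau)\ge C\Delta^2,\qquad \gamma\tau\le\Delta,\qquad p\mu\nu\tau\le\Delta^2, \tag{8}$$
then, whatever the regressors at the other nodes,
$$\|x_k^i\|_p\le C^\tau\big(\rho^k|x_0^i|+\mu^{-1/2}\big),\qquad k\ge0.$$

**Theorem 2** (Instability). Suppose $G_i(\tau)\le2^{-20}\Delta^2$, and fix any $\mu>0$ and $x_0^i\ne0$. Each of the following occurs for some noise-free linear time-varying plant of the form (5), with $\Theta$ a square of diameter $\Delta$ and all other plants at rest.

(a) The parameter is constant and $|x_\tau^i|\ge16^\tau|x_0^i|$.

(b) The parameter moves by at most $\Delta/\tau$ per step and $|x_k^i|$ grows exponentially.

**Corollary 1.** Let $a_{ii}>0$ and $\gamma=\nu=0$. The state of node $i$ is bounded for every parameter set, loop, step size and initial condition if and only if $i$ is recurrent. At a transient node, even a first-order linear time-invariant plant can diverge.

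**Remark 2.** Fix $\alpha$. Define the *drift margin* $\gamma_i^*$ as the supremum of the rates $\gamma$ for which, without noise, every $\alpha$-loop at node $i$ stays bounded for all parameter sets of diameter at most $\Delta$. Set it to zero if there is no such rate. With $\tau_i(g)=\inf\{\tau:G_i(\tau)\ge g\}$ and $\Delta^2\ge2^{21}$, Theorems 1 and 2 give
$$\frac{\Delta}{\tau_i(C\Delta^2/a_{ii})}\le\gamma_i^*\le\frac{\Delta}{\tau_i(2^{-21}\Delta^2)}.$$
For lazy simple random walk weights and large $\Delta$, the orders are as follows.

| Network | $G_i(\tau)$ | Drift margin |
|---|---|---|
| Isolated node | $\tau$ | $\Delta^{-1}$ |
| $\mathbb Z$ | $\sqrt\tau$ | $\Delta^{-3}$ |
| $\mathbb Z^2$ | $\log(1+\tau)$ | between $\mathrm e^{-C\Delta^2}$ and $\mathrm e^{-c\Delta^2}$ |
| $\mathbb Z^3$ | $1$ | $0$ |
| Complete graph | $1+\tau/n$ | $(n\Delta)^{-1}$ |

Rings and two-dimensional tori inherit the lower bounds for $\mathbb Z$ and $\mathbb Z^2$, since their return probabilities are no smaller.

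**Theorem 3** (Tracking). Let Assumptions 2–4 hold, and let $\Theta_0$ lie in the interior of $\Theta$. For $p\ge2$ and $\Lambda>0$ there is $\mu_0>0$ such that, whenever $\mu\le\mu_0$, $\gamma\le\Lambda\mu$ and $\{\theta_k\}\in\mathcal P(\gamma)$, every node satisfies
$$\limsup_{k\to\infty}\|x_k^i\|_p\le C_0,\qquad \limsup_{k\to\infty}\|\vartheta_k^i-\theta_k\|_p\le C_0\left(\sqrt{\frac\mu n}+\gamma\sqrt{\frac{n}{\mu\lambda(\Theta)}}\right).$$
The constant $C_0$ depends only on $\alpha,p,d,m$. The threshold $\mu_0$ may also depend on the network, the designs and the parameter sets.

**Theorem 4** (Optimality). In the LQ problem, let $\Theta_0$ be compact and convex with nonempty interior. Suppose every $[A,B]\in\Theta_0$ is stabilizable with $A$ invertible, and put $\lambda=\lambda(\Theta_0)$. There are $c_0,C_0>0$, depending only on $\Theta_0$ and $\beta$, such that the following hold.

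(a) If $\lambda>0$, then for all sufficiently small $\gamma$,
$$c_0\frac{\gamma}{\sqrt\lambda}\le\mathcal R^*(\gamma)\le C_0\frac{\gamma}{\sqrt\lambda}.$$
On any network satisfying Assumption 2, the scheme (2), (7) attains the upper bound for sufficiently small $\gamma$, with $\mu=n\gamma/\sqrt\lambda$ and $\Theta$ a small closed neighborhood of $\Theta_0$.

(b) If $\lambda=0$, then $\mathcal R^*(\gamma)/\gamma\to\infty$ as $\gamma\to0$.

(c) If $B$ has full column rank throughout $\Theta_0$, $R_i=R_1$ and $Q_i=t_iQ_1$, then, with $\bar t$ the mean of the $t_i$,
$$c_0\sum_i(t_i-\bar t)^2\le\lambda\le C_0\sum_i(t_i-\bar t)^2.$$

**Remark 3.** An isolated plant has $\lambda=0$. In the setting of (c), two diffusion filters with $t_1\ne t_2$ therefore achieve a rate that no controller of either plant could achieve alone. This is a closed-loop form of the cooperative effect identified in [3].

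## 3 Proofs of Theorems 1 and 2

Constants in this section depend only on $\alpha$. Put
$$X_k^i=x_k^{i\top}P_i(\vartheta_k^i)x_k^i,\qquad s_k^i=g_k^i|e_{k+1}^i|^2+|\vartheta_{k+1}^i-\vartheta_k^i|^2.$$
We omit indices when they are clear. The first lemma is the usual link between small normalized errors and stability [8, 9].

**Lemma 1.** For some $\rho_1\in[1/2,1)$, every $\alpha$-loop satisfies
$$\mu X_{k+1}\le\rho_1\mu X_k+Cs_k(1+\mu X_k). \tag{9}$$

*Proof.* For any $\epsilon>0$, the Lipschitz property gives $P(\vartheta_{k+1})\le(1+\epsilon+C_\epsilon s_k)P(\vartheta_k)$. By (3), (4) and Young's inequality,
$$X_{k+1}\le(1+\epsilon)(1+\epsilon+C_\epsilon s_k)(1-\alpha^{-1})X_k+C_\epsilon|e_{k+1}|^2.$$
Choose $\epsilon$ small and use $\mu|e|^2=g|e|^2(1+\mu|\varphi|^2)\le Cs_k(1+\mu X_k)$. ∎

**Proof of Theorem 1.** At any node, $z=\vartheta_k-\theta_k$ satisfies $z\varphi=w-e$. Since $g|\varphi|^2=1-g/\mu$, we obtain the standard energy inequality for normalized LMS (cf. [18]):
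$$|z+ge\varphi^\top|^2=|z|^2-g|e|^2+2ge^\top w-\frac{g^2}{\mu}|e|^2\le|z|^2-g|e|^2+\mu|w|^2. \tag{10}$$
Projection does not increase the distance to $\theta_k$. For the combination step,
$$|\vartheta_{k+1}^j-\theta_k|^2=\sum_l a_{jl}\big(|\hat\theta_{k+1}^l-\theta_k|^2-|\hat\theta_{k+1}^l-\vartheta_{k+1}^j|^2\big).$$
Also $|\hat\theta_{k+1}^i-\vartheta_k^i|^2\le g|e|^2$, so
$$s_k^i\le3\big(g_k^i|e_{k+1}^i|^2+|\hat\theta_{k+1}^i-\vartheta_{k+1}^i|^2\big).$$

Let $f_k$ and $\omega_k$ be the vectors with entries $|\vartheta_k^j-\theta_k|^2$ and $|w_k^j|^2$, and let $\delta_i$ be the indicator of node $i$. Replacing $\theta_k$ by $\theta_{k+1}$ changes a squared error by at most $2\Delta\gamma$. Hence, entrywise,
$$f_{k+1}\le Wf_k-\tfrac13a_{ii}s_k^i\delta_i+2\Delta\gamma\mathbf 1+\mu W\omega_{k+1}.$$
Iterate from time $\max(t-\tau,0)$ to time $t$, and read off entry $i$. Since $0\le f_k\le\Delta^2\mathbf 1$ and $\gamma\tau\le\Delta$,
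$$\frac{a_{ii}}3\sum_{r=0}^{\tau-1}(W^r)_{ii}\,s_{t-1-r}^i\le3\Delta^2+\mu\sum_{r=0}^{\tau-1}(W^{r+1}\omega_{t-r})_i,$$
where $s_l^i$ and $\omega_{l+1}$ are zero for $l<0$.

For times $j<k$, sum this over $j<t<k+\tau$. Each $s_l^i$ with $j\le l<k$ receives the full weight $G_i(\tau)$, and each noise time occurs at most $\tau$ times. Thus
$$\frac{a_{ii}G_i(\tau)}3\sum_{l=j}^{k-1}s_l^i\le\sum_{j-\tau<l<k+\tau}\big(3\Delta^2+\mu\tau\bar\omega_l\big). \tag{11}$$
Here $\bar\omega_l$ is a combination of the entries of $\omega_l$ with deterministic nonnegative weights of sum at most one. When $\nu>0$, convexity and Jensen's inequality give $\mathbb E[\mathrm e^{\epsilon\bar\omega_l/\nu}\mid\mathcal F_{l-1}]\le\mathrm e^\epsilon$ for $0\le\epsilon\le1$.

By (9), $\mu X_{k+1}\le\mathrm e^{C_1s_k}(\rho_1\mu X_k+1)$ for some $C_1$. Take the constant $C$ in (8) so large that $\epsilon=3C_1/C$ satisfies $\epsilon\le1$ and $\rho_2:=\rho_1\mathrm e^{4\epsilon}<1$. Then (8) and (11) imply
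$$\Big\|\exp\Big(C_1\sum_{l=j}^{k-1}s_l^i\Big)\Big\|_p\le\mathrm e^{4\epsilon(k-j+2\tau)}.$$
Unrolling the recursion for $X_k$ gives
$$\|\mu X_k\|_p\le\mathrm e^{8\tau}\Big(\rho_2^k\mu X_0+\frac2{1-\rho_2}\Big).$$
Taking square roots and enlarging $C$ proves the theorem. ∎

**Proof of Theorem 2.** Let $\Theta=[-D,D]^2$ with $D=\Delta/\sqrt8$, so that $1\le G_i(\tau)\le2^{-17}D^2$. All estimates start at zero, and the second coordinate of $\theta_k$ is zero. The other nodes have zero regressors and only average.

Write $z_k=\vartheta_k^i-\theta_k$. At node $i$ take
$$\varphi_k=-x_k\phi_k,\qquad \phi_k=\mathrm{col}\big(32D^{-1}\operatorname{sgn}z_{k,1},\ \tfrac12\operatorname{sgn}z_{k,2}\big),$$
with $\operatorname{sgn}0=1$. As there is no noise, this recursively defines a deterministic sequence with $|\phi_k|\le1$, and hence a linear time-varying plant. By (5),
$$x_{k+1}=\big(\tfrac12+z_k\phi_k\big)x_k,\qquad z_k\phi_k=32|z_{k,1}|/D+|z_{k,2}|/2. \tag{12}$$

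The unprojected correction in (2) is $-gx_k^2(z_k\phi_k)\phi_k^\top$, and $gx_k^2\le|\phi_k|^{-2}\le4$. It changes $|z_{k,2}|$ to
$$\big||z_{k,2}|-r(|z_{k,2}|+64|z_{k,1}|/D)\big|\le\max(|z_{k,2}|,128),$$
where $r=gx_k^2/4\in[0,1]$. The projection acts coordinatewise, and averaging preserves bounds. All second coordinates therefore stay in $[-128,128]$.

It follows that $z_k\phi_k\le128$, and that each correction moves the first coordinate by at most $2^{14}/D$. Let $v_k$ be the vector of first coordinates of the $\vartheta_k^j$. The strong Markov property gives $G_i(4\tau)\le4G_i(\tau)$. Therefore
$$|v_{k+t}^i-(W^tv_k)_i|\le2^{14}G_i(4\tau)/D\le D/2,\qquad 0\le t<4\tau. \tag{13}$$

For (a), take $\theta_k=(D,0)$. By (13), $|z_{k,1}|\ge D/2$ for $k<\tau$, so each of these factors in (12) is at least $16$.

For (b), divide time into epochs of length $4\tau$. At the start $k$ of an epoch, choose $\varepsilon\in\{-1,1\}$ such that $\varepsilon(W^tv_k)_i\le0$ for at least $\tau$ values of $t\in[2\tau,4\tau)$. Move the parameter to $(\varepsilon D,0)$ at constant speed in the first $2\tau$ steps, and then hold it there.

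By (13), at least $\tau$ factors in (12) are at least $16$. The rest are at least $1/2$. Each epoch thus multiplies $|x_k|$ by at least $2^\tau$. ∎

**Proof of Corollary 1.** At a recurrent node, (8) holds for large $\tau$.

At a transient node, use (5) with $\varphi_k=x_k$, $\Theta=[0,\Delta]$ and $\theta=\Delta=G_i(\infty)$. Start all estimates at zero, with the other plants at rest. The errors $z_k^j=\theta-\vartheta_k^j$ satisfy $z_{k+1}^j\ge\sum_{l\ne i}a_{jl}z_k^l$. By induction, $z_k^i$ is at least $\Delta$ times the probability that the chain started at $i$ does not return within $k$ steps. This probability is at least $1/G_i(\infty)$. Hence $|x_{k+1}|\ge\frac32|x_k|$. ∎

## 4 Proof of Theorem 3

Let $\mathcal F_k$ be generated by the whole parameter path and the noises up to time $k$. Constants $c,C>0$ are independent of $\mu$, $\gamma$, time and the parameter process. The constant $C_0$ has the dependence stated in the theorem.

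We write $Y_k=\mathcal O(\mu^a)$ if, for every $p$, $\limsup_k\|Y_k\|_p\le C_p\mu^a$ for all sufficiently small $\mu$, uniformly in the parameter process. Such bounds multiply by Hölder's inequality. Every node is recurrent, so Theorem 1 gives $x_k^i=\mathcal O(\mu^{-1/2})$.

We use two elementary facts. First, $x_{k+1}^i$ is conditionally Gaussian with covariance $I$. Projecting on a top singular vector of an $\mathcal F_k$-measurable matrix $D$ gives
$$\mathbb P\big(|Dx_{k+1}^i|<\|D\|/4\ \big|\ \mathcal F_k\big)\le1/5. \tag{14}$$
Second, suppose $x_0=0$ and $x_{k+1}=F_i(\theta_k)x_k+v_k$. For $\gamma$ small, (4) gives contraction in the norms defined by $P_i(\theta_k)$. Hence, with $\rho<1$ depending only on $\alpha$,
$$|x_k|\le C_0\sum_{j<k}\rho^{k-j}|v_j|. \tag{15}$$

### 4.1 A global estimate

Set $\sigma=\mu^{2/5}$. Smooth the parameter by $\zeta_0=\theta_0$ and $\zeta_{k+1}=\zeta_k+\mu(\theta_k-\zeta_k)\in\Theta$. Let $z_k^i=\vartheta_k^i-\zeta_k$ and $\bar\vartheta_k=n^{-1}\sum_i\vartheta_k^i$. Define
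$$V_k=\sum_i|z_k^i|^2,\qquad S_k=\sum_ig_k^i|z_k^i\varphi_k^i|^2\le V_k,\qquad \Gamma_k=\sum_i|\vartheta_k^i-\bar\vartheta_k|^2,$$
$$q_k^i=\frac{\mu|x_k^i|^2}{1+\mu|x_k^i|^2},\qquad q_k=\sum_iq_k^i,\qquad L_k=\sum_i\log(1+\mu X_k^i).$$
Logarithmic state terms are familiar from deterministic adaptive control [19]. Subtracting a multiple of $S_k$ in the next lemma captures the excitation supplied by the next noise sample.

**Lemma 2.** There are constants $\epsilon\in(0,1/2]$, $\eta>0$ and $\kappa\ge1$ such that, for small $\mu$,
$$Z_k=\eta\big[(V_k-\epsilon S_k)/\sigma^2+\kappa L_k\big]$$
satisfies
$$\mathbb E[\mathrm e^{Z_{k+1}}\mid\mathcal F_k]\le\mathrm e^{-\mu}\mathrm e^{Z_k}+C\mu\qquad\text{on }\{|\theta_k-\zeta_k|\le\sigma\}.$$

*Proof.* Work on the indicated event, and note that $\mu\le\sigma^2$. Put
$$U=S_k+\Gamma_k,\qquad N=\sigma^2\sum_iq_k^i(1+|w_{k+1}^i|^2),\qquad \omega=1+\sum_i|w_{k+1}^i|^2.$$

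*Step 1: the estimates.* At one node let $f=z\varphi$, $b=(\theta_k-\zeta_k)\varphi$ and $r=g|\varphi|^2\le\min(1,\alpha^2q_k^i)$. Then $e=w+b-f$ and $g|b|^2\le r\sigma^2$. Expanding the square gives
$$|z+ge\varphi^\top|^2\le|z|^2-g|f|^2+g|b|^2+gr|w|^2+2g\big((1-r)f+rb\big)^\top w.$$
Let $M$ be the sum of the last terms over all nodes. It is conditionally centered Gaussian, with variance at most $C\sigma^2(S_k+\sigma^2q_k)$. We have
$$\sum_i|\hat\theta_{k+1}^i-\zeta_k|^2\le V_k-S_k+CN+M,\qquad \sum_i|\hat\theta_{k+1}^i-\vartheta_k^i|^2\le3S_k+CN. \tag{16}$$

Let $\hat\Gamma$ be the sum of squared deviations of the $\hat\theta_{k+1}^i$ from their mean. Combination lowers the first sum in (16) by at least $(1-\lambda_{\rm gap}^2)\hat\Gamma$. The second inequality gives $\hat\Gamma\ge\Gamma_k/2-3S_k-CN$. Using one sixth of this decrease, we get
$$\sum_i|\vartheta_{k+1}^i-\zeta_k|^2\le V_k-cU+CN+M.$$
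Moreover,
$$\sum_i|\vartheta_{k+1}^i-\vartheta_k^i|^2\le C\Big(\Gamma_k+\sum_i|\hat\theta_{k+1}^i-\vartheta_k^i|^2\Big)\le C(U+N). \tag{17}$$
Since $|\zeta_{k+1}-\zeta_k|\le\mu\sigma$, it follows for small $\mu$ that
$$V_{k+1}\le V_k-cU+CN+M+C\mu\sigma(\sigma+\sqrt{V_k}). \tag{18}$$

*Step 2: the states.* We have $\sum_ig|e|^2\le C(S_k+\sigma^2q_k+\mu\omega)$. The first inequality in (17) then gives $\sum_is_k^i\le C(U+\sigma^2q_k+\mu\omega)$. By (9),
$$1+\mu X_{k+1}^i\le(1+\mu X_k^i)(1-cq_k^i+Cs_k^i).$$
Taking logarithms, for small $\mu$ we obtain
$$L_{k+1}\le L_k-cq_k+C(U+\mu\omega). \tag{19}$$

*Step 3: excitation.* Put $D_k^i=z_k^i\Psi_i(\vartheta_k^i)$ and
$$Y=\sum_i\|D_k^i\|^2\,\mathbf 1\{|D_k^ix_{k+1}^i|\ge\|D_k^i\|/4\}\in[0,C].$$
The matrix $D_k^i$ differs from $(\bar\vartheta_k-\zeta_k)\Psi_i(\bar\vartheta_k)$ by at most $C|\vartheta_k^i-\bar\vartheta_k|$. Also $V_k=n|\bar\vartheta_k-\zeta_k|^2+\Gamma_k$. Thus (6) and (14) imply
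$$\mathbb E[Y\mid\mathcal F_k]\ge cV_k-C\Gamma_k. \tag{20}$$

Since $g_{k+1}^i\ge\alpha^{-2}\mu(1-q_{k+1}^i)$ and $\mu(1-q_{k+1}^i)|x_{k+1}^i|^2\le1$,
$$S_{k+1}\ge c\mu\sum_i(1-q_{k+1}^i)|D_k^ix_{k+1}^i|^2-C\sum_i|D_{k+1}^i-D_k^i|^2.$$
The first sum is at least $Y/16-Cq_{k+1}$. The bound $|x_{k+1}^i|\le C|x_k^i|+|w_{k+1}^i|$ gives $q_{k+1}\le C(q_k+\mu\omega)$. By (17), the second sum is at most $C(U+N+\mu^2\sigma^2)$. Hence
$$S_{k+1}\ge c\mu Y-C(U+N+\mu\sigma^2\omega). \tag{21}$$

*Step 4: exponentiation.* Fix $\epsilon$ small. For any $\kappa\ge1$ and sufficiently small $\mu$, (18), (19) and (21) give
$$Z_{k+1}-Z_k\le\frac\eta{\sigma^2}\big[-cU+M+CN-c\mu Y+C\mu\sigma\sqrt{V_k}\big]-c\eta\kappa q_k+C\eta\kappa\mu\omega,$$
where $c,C$ do not depend on $\eta,\kappa$.

Apply the conditional Hölder inequality with exponent $4$ to the exponentials of the terms containing $M,N,Y,\omega$. Use the Gaussian moment generating functions, the bound $\mathrm e^{-u}\le1-u/2$ on $[0,1]$, and (20). For small $\eta$ and $\kappa\mu$, the four contributions to the logarithm of the conditional expectation are at most
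$$C\eta^2(U/\sigma^2+q_k),\qquad C\eta q_k,\qquad -\eta\mu(cV_k-C\Gamma_k)/\sigma^2,\qquad C\eta\kappa\mu.$$
Choose $\eta$ small, then $\kappa$ large, then $\mu$ small. Absorbing the term in $\sqrt{V_k}$ by Young's inequality gives
$$\log\mathbb E[\mathrm e^{Z_{k+1}-Z_k}\mid\mathcal F_k]\le-c\mu V_k/\sigma^2-cq_k+C\mu. \tag{22}$$

If $Z_k$ exceeds a sufficiently large constant, then either $V_k/\sigma^2$ is large or $L_k\ge1$. In the latter case $q_k\ge c$. In both cases the right side of (22) is at most $-\mu$. Otherwise $Z_k$ is bounded, and $\mathrm e^{Z_k+C\mu}\le\mathrm e^{Z_k-\mu}+C'\mu$. ∎

**Lemma 3.** We have $\vartheta_k^i-\theta_k=\mathcal O(\mu^{2/5})$ and, for small $\mu$, $\limsup_k\|x_k^i\|_p\le C_0$.

*Proof.* The matrix $\zeta_k$ is a geometric average of past parameters, so
$$\|\theta_k-\zeta_k\|_p\le\gamma\sqrt{p/\mu}\le\Lambda\sqrt{p\mu}.$$
Fix a large time $t$ and put $s=t-\lceil\mu^{-2}\rceil$. The event
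$$\mathcal A=\{|\theta_k-\zeta_k|\le\sigma\text{ for }s\le k\le t\}$$
belongs to $\mathcal F_0$. By Markov's inequality and a union bound, $\mathbb P(\mathcal A^c)\le C_p\mu^{p/10-2}$ for every $p$.

Theorem 1 gives $\mathbb E\mathrm e^{Z_s}\le C\mathrm e^{C/\sigma^2}$. Iterating Lemma 2 yields
$$\mathbb E[\mathbf 1_{\mathcal A}\mathrm e^{Z_t}]\le C\exp(C\mu^{-4/5}-\mu^{-1})+C\le C'.$$
Since $Z_t\ge\eta V_t/(2\sigma^2)$ and $\Theta$ is bounded, the first assertion follows.

Next, (3) gives
$$|x_{k+1}^i-F_i(\theta_k)x_k^i-w_{k+1}^i|\le C|\vartheta_k^i-\theta_k|\,|x_k^i|. \tag{23}$$
With (15), this improves $x_k^i=\mathcal O(\mu^{-1/2})$ to $\mathcal O(\mu^{-1/10})$. A second application gives $\limsup_k\|x_k^i\|_p\le C_0+C\mu^{3/10}$. ∎

### 4.2 The leading term

We now use averaging, in the spirit of [20]. By Lemma 3, each correction in (2) is $\mathcal O(\mu)$. Since $\lambda_{\rm gap}<1$, this gives $\vartheta_k^i-\bar\vartheta_k=\mathcal O(\mu)$.

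The set $\Theta_0$ has positive distance from the boundary of $\Theta$. By Markov's inequality, the indicator that a projection is active is therefore $\mathcal O(\mu^a)$ for every $a$. Also $g_k^i=\mu+\mathcal O(\mu^2)$. With $H_k=n^{-1}\sum_i\varphi_k^i\varphi_k^{i\top}$, averaging (2) gives
$$\bar\vartheta_{k+1}=\bar\vartheta_k-\mu(\bar\vartheta_k-\theta_k)H_k+\frac\mu n\sum_iw_{k+1}^i\varphi_k^{i\top}+\mathcal O(\mu^2). \tag{24}$$

Fix a large $t$, and evaluate $F_i$ and $\Psi_i$ at $\theta_t$. These matrices are $\mathcal F_0$-measurable. Let $b=\lceil\mu^{-2/5}\rceil$ and $h=b\lceil\mu^{-7/10}\rceil$. On $[t-2h,t]$ we have $\theta_k-\theta_t=\mathcal O(\mu^{9/20})$.

Define $\xi_{t-2h}^i=0$ and $\xi_{k+1}^i=F_i\xi_k^i+w_{k+1}^i$. By (4) and (23),
$$\varphi_k^i=\Psi_i\xi_k^i+\mathcal O(\mu^{2/5}),\qquad t-h\le k\le t. \tag{25}$$
Let $\Sigma_i$ solve $\Sigma_i=F_i\Sigma_iF_i^\top+I$, and put
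$$H=\frac1n\sum_i\Psi_i\Sigma_i\Psi_i^\top\ \ge\ \frac1n\sum_i\Psi_i\Psi_i^\top\ \ge\ \frac{\lambda(\Theta)}nI. \tag{26}$$

The matrices $\xi_{k+1}^i\xi_{k+1}^{i\top}-F_i\xi_k^i\xi_k^{i\top}F_i^\top-I$ are martingale differences with bounded moments. Sum them over a block of length $b$, apply Burkholder's inequality, and invert the Lyapunov operator. The block average of $\xi_k^i\xi_k^{i\top}$ is then $\Sigma_i+\mathcal O(b^{-1/2})$. By (25), every such block average of $H_k-H$ in $[t-h,t)$ is $\mathcal O(\mu^{1/5})$.

Put $\Phi=I-\mu H$, so that $\|\Phi^j\|\le\mathrm e^{-\mu\lambda(\Theta)j/n}$. Iterating (24) over $t-h\le k<t$ gives
$$\bar\vartheta_t-\theta_t=E_1+E_2-E_3+\mathcal O(\mu),$$
where
$$E_1=\mu\sum_k(\theta_k-\theta_t)H\Phi^{t-1-k},\qquad E_2=\frac\mu n\sum_{k,i}w_{k+1}^i\varphi_k^{i\top}\Phi^{t-1-k},$$
$$E_3=\mu\sum_k(\bar\vartheta_k-\theta_k)(H_k-H)\Phi^{t-1-k}.$$

*The drift term.* The spectral theorem gives $\|\mu H\Phi^j\|\le C_0(j+1)^{-1}\mathrm e^{-\mu\lambda(\Theta)j/(2n)}$. Definition 3 therefore yields
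$$\|E_1\|_p\le C_0\gamma\sqrt{n/(\mu\lambda(\Theta))}.$$

*The noise term.* By (25) and Burkholder's inequality, replacing $\varphi_k^i$ by $\Psi_i\xi_k^i$ changes $E_2$ by $\mathcal O(\mu^{9/10})$. Condition on $\mathcal F_0$, and apply the modified sum to a unit eigenvector $v$ of $H$ with eigenvalue $a$. By Burkholder's inequality and (26), the square of its conditional $L_p$ norm is at most
$$C_0\frac{\mu^2}{n^2}\cdot\frac1{\mu a}\sum_i|\Psi_i^\top v|^2\le C_0\frac\mu n.$$
Summing over an eigenbasis bounds the modified sum by $C_0\sqrt{\mu/n}$ in $L_p$.

*The remainder.* Split $E_3$ into blocks of length $b$. Within a block, $\bar\vartheta_k-\theta_k$ changes by $\mathcal O(\mu b)$, and $\|\Phi^r-I\|\le C\mu b$ for $r\le b$. The block ending $jb$ steps before $t$ thus contributes
$$\mu b\big[\mathcal O(\mu^{2/5})\mathcal O(\mu^{1/5})+\mathcal O(\mu b)\big]\Phi^{jb}.$$
Summing over $j$ gives $E_3=\mathcal O(\mu^{3/5})$.

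For small $\mu$, all remainders, including the disagreement $\vartheta_t^i-\bar\vartheta_t$, are at most $\sqrt{\mu/n}$ in $L_p$ as $t\to\infty$. This proves Theorem 3. ∎

## 5 Proof of Theorem 4

Here $c_0,C_0$ depend only on $\Theta_0$ and $\beta$. For an arbitrary controller, put $\varphi_k^i=\mathrm{col}(x_k^i,u_k^i)$ and
$$\ell_T^i=\sum_{k<T}\mathbb E|u_k^i-K_i(\theta_k)x_k^i|^2,\qquad \ell_T=\sum_i\ell_T^i.$$
We may assume that the costs are finite. Inequalities (14) and (15) remain valid, with the controller's randomization included in the filtration.

**Lemma 4.** For small $\gamma$, we have $\sum_{k<T}\mathbb E|x_k^i|^2\le C_0(T+\ell_T^i)$ and
$$c_0\ell_T-C_0\gamma^2nT\le J_T-J_T^\circ\le C_0\ell_T+C_0\gamma^2nT.$$

*Proof.* The first bound follows from (15).

Fix a node. The Riccati map $\mathrm{Ric}_\theta$ is monotone and concave, fixes $P=P(\theta)$, and sends $0$ to $Q$. Choose $\rho\in(0,1)$ with $Q\ge(1-\rho)P$. For $0\le t\le1$, the map therefore sends the matrix interval $[(1-t)P,(1+t)P]$ into $[(1-\rho t)P,(1+\rho t)P]$.

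The informed controller uses $P_T^\circ=P(\theta_T)$ and $P_k^\circ=\mathrm{Ric}_{\theta_k}(P_{k+1}^\circ)$. Backward induction gives $|P_k^\circ-P(\theta_k)|\le C_0\gamma$. Its gain thus satisfies $|K_k^\circ-K(\theta_k)|\le C_0\gamma$.

By completion of squares, the node contributes
$$\sum_{k<T}\mathbb E\,(u_k-K_k^\circ x_k)^\top(R+B_k^\top P_{k+1}^\circ B_k)(u_k-K_k^\circ x_k)$$
to $J_T-J_T^\circ$. Combining this with the first bound proves the lemma. ∎

The next computation uses the perturbations that leave the closed loop unchanged, as in [12, 13].

**Lemma 5.** Let $\theta_*\in\Theta_0$ and $\lambda_*=\lambda(\{\theta_*\})$. There is a matrix $\Xi$ with $|\Xi|=1$ such that
$$\sum_i|\Xi\Psi_i(\theta_*)|^2\le C_0\lambda_*,\qquad \sum_i|K_i'[\Xi]|^2\ge c_0n, \tag{27}$$
where $K_i'$ is the derivative of $K_i$ at $\theta_*$.

*Proof.* Fix a node, and first suppose that $\Xi=[\Xi_A,\Xi_B]$ satisfies $\Xi\Psi=0$. Along this direction $F'=BK'$. Differentiate
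$$RK+B^\top PF=0,\qquad P=Q+K^\top RK+F^\top PF. \tag{28}$$
The second identity, simplified by the first, gives $P'=F^\top P'F$. Hence $P'=0$, and the first identity gives
$$K'=-(R+B^\top PB)^{-1}\Xi_B^\top PF.$$
The matrix $F=(I+BR^{-1}B^\top P)^{-1}A$ has a uniformly bounded inverse, and $\Xi_A=-\Xi_BK$. Thus $|K'|\ge c_0|\Xi|$.

For a general $\Xi$, apply this to $\Xi-[\Xi\Psi_i,0]$ to obtain
$$|K_i'[\Xi]|\ge c_0|\Xi|-C_0|\Xi\Psi_i|. \tag{29}$$

If $\lambda_*/n$ is below a sufficiently small constant, take $\Xi=uv^\top$, where $u$ is any unit vector and $v$ is a unit eigenvector for $\lambda_*$. Then (29) gives (27).

Otherwise, every unit $\Xi$ satisfies the first inequality in (27). Each $K_i'$ has operator norm at least $c_0$. Averaging over the coordinate directions produces one that satisfies the second. ∎

**The upper bound.** Take a closed Euclidean neighborhood $\Theta$ of $\Theta_0$ so small that its elements are stabilizable and $\lambda(\Theta)\ge\lambda/2$. The loop constant $\alpha$ can be chosen in terms of $\Theta_0$ and $\beta$ only. For (7),
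$$\mathbb E|u_k^i-K_i(\theta_k)x_k^i|^2\le C_0\|\vartheta_k^i-\theta_k\|_4^2\,\|x_k^i\|_4^2.$$
Theorem 3 with $\mu=n\gamma/\sqrt\lambda$, followed by Lemma 4, gives $\mathcal R(\gamma)\le C_0\gamma/\sqrt\lambda$ for small $\gamma$.

**The lower bounds.** We use Assouad's testing argument, with one unknown sign for each time block. Fix an interior point $\theta_*$ of $\Theta_0$, and take $\lambda_*,\Xi$ from Lemma 5. For a constant $\epsilon\in(0,1)$ chosen below, set
$$\varrho=\min\big\{\gamma/\sqrt{\lambda_*},\ (\gamma^2/n)^{1/3}\big\},\qquad h=\lceil4\epsilon\varrho/\gamma^2\rceil,\qquad r=\gamma\sqrt h/2,$$
with $\gamma/0=\infty$. For small $\gamma$,
$$\epsilon\varrho\le r^2\le2\epsilon\varrho,\qquad hr^2(\lambda_*+nr^2)\le48\epsilon^2. \tag{30}$$

On the $b$th block of length $3h$, put $\theta_k=\theta_*+\varepsilon_br\psi_k\Xi$. The $\varepsilon_b$ are independent fair signs. The profile $\psi_k$ rises linearly from $0$ to $1$ in $h$ steps, stays at $1$ for $h$ steps, and returns linearly to $0$. Increments over $l$ steps are at most $\min(rl/h,2r)\le\gamma\sqrt l$. For small $\gamma$, the process therefore belongs to $\mathcal P(\gamma)$.

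Let $T=3hN$. We claim that every controller has $\ell_T\ge c_0nTr^2$. We may assume $\ell_T\le nTr^2$.

Let $\mathbb P_b^\pm$ be the joint law, given $\varepsilon_b=\pm1$, of the other signs and of all states and inputs up to time $T$. The chain rule for relative entropy and the Gaussian transition law give
$$\mathrm{KL}(\mathbb P_b^+\,\|\,\mathbb P_b^-)\le4r^2\sum_{k\text{ in block }b}\ \sum_i\mathbb E|\Xi\varphi_k^i|^2.$$
Furthermore,
$$|\Xi\varphi_k^i|\le\big(|\Xi\Psi_i(\theta_*)|+C_0r\big)|x_k^i|+|u_k^i-K_i(\theta_k)x_k^i|.$$
By Lemma 4, (27) and (30), the $N$ relative entropies have sum at most
$$C_0r^2T(\lambda_*+nr^2)\le C_0\epsilon^2N.$$
Choose $\epsilon$ to make this at most $N/4$. By Pinsker's inequality, for at least half of the blocks the common part $\mathbb P_b^+\wedge\mathbb P_b^-$ has mass at least $1/2$.

Put $D_i=K_i(\theta_*+r\Xi)-K_i(\theta_*-r\Xi)$. By (27), $\sum_i\|D_i\|^2\ge c_0nr^2$ for small $\gamma$. At any time in the middle third of one of these blocks, (14) gives
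$$\mathbb E|u_k^i-K_i(\theta_k)x_k^i|^2\ge\frac14\int|D_ix_k^i|^2\,d(\mathbb P_b^+\wedge\mathbb P_b^-)\ge\frac{\|D_i\|^2}{64}\Big(\frac12-\frac15\Big).$$
Summation proves the claim.

Since $\gamma^2=o(\varrho)$, Lemma 4 now gives $\mathcal R^*(\gamma)\ge c_0\varrho$ for small $\gamma$. The interior of $\Theta_0$ is dense in $\Theta_0$. If $\lambda>0$, choose $\theta_*$ with $\lambda_*\le2\lambda$ to complete (a). If $\lambda=0$, then $\lambda_*$ can be made arbitrarily small, which proves (b).

**Part (c).** By (28),
$$K_i=-R_1^{-1}B^\top S_iA,\qquad S_i=(P_i^{-1}+BR_1^{-1}B^\top)^{-1}.$$
If $t_j\ge t_i$, monotonicity of the Riccati equation gives $P_j-P_i\ge(t_j-t_i)Q_1$. Inverting twice, within compact sets of positive definite matrices, yields $S_j-S_i\ge c_0(t_j-t_i)I$.

The matrix $A$ is invertible, $B$ has full column rank, and the gain is Lipschitz in $t_i$. Hence, for every vector $v$,
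$$c_0|t_i-t_j|\,|v|\le|(K_i-K_j)^\top v|\le C_0|t_i-t_j|\,|v|.$$
With $\bar K$ the mean gain,
$$\sum_i|\Psi_i^\top\mathrm{col}(u,v)|^2=n|u+\bar K^\top v|^2+\frac1{2n}\sum_{i,j}|(K_i-K_j)^\top v|^2.$$
The last term is comparable to $|v|^2\sum_i(t_i-\bar t)^2$. Since $\|\bar K\|\le C_0$ and $\sum_i(t_i-\bar t)^2\le C_0n$, minimizing over unit vectors proves (c). ∎

## 6 Concluding remarks

In closed loop, the diffusion filter is governed by two different quantities. The Green function determines how much uncertainty and drift a node can tolerate in the worst case. For the LQ plants of Theorem 4, the joint excitation of the control designs determines the least cost of adaptation as the drift becomes slow, and diffusion attains its order whenever that excitation is positive.

The stability thresholds match only up to constants. They concern fixed combination weights, so Theorem 2 does not apply to a node that discounts its neighbors when its own state is large. The performance results are asymptotic on a fixed network, and the optimal tuning uses $\gamma$, $n$ and $\lambda$. Exact constants, performance bounds whose range of validity is independent of the network size, output feedback, and the corresponding theory for Kalman-based diffusion filters remain open.

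## References

1. Lopes C G, Sayed A H. Diffusion least-mean squares over adaptive networks: formulation and performance analysis. IEEE Trans Signal Process, 2008, 56: 3122–3136
2. Sayed A H. Adaptation, learning, and optimization over networks. Found Trends Mach Learn, 2014, 7: 311–801
3. Chen C, Liu Z X, Guo L. Performance bounds of distributed adaptive filters with cooperative correlated signals. Sci China Inf Sci, 2016, 59: 112202
4. Guo L. Stability of recursive stochastic tracking algorithms. SIAM J Control Optim, 1994, 32: 1195–1225
5. Xie S Y, Guo L. Analysis of distributed adaptive filters based on diffusion strategies over sensor networks. IEEE Trans Automat Control, 2018, 63: 3643–3658
6. Gan D, Chen S, Wang Y. Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters. arXiv:2610.39229, 2026
7. Chen W S, Wen C Y, Hua S Y, et al. Distributed cooperative adaptive identification and control for a group of continuous-time systems with a cooperative PE condition via consensus. IEEE Trans Automat Control, 2014, 59: 91–106
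8. Goodwin G C, Ramadge P J, Caines P E. Discrete-time multivariable adaptive control. IEEE Trans Automat Control, 1980, 25: 449–456
9. Middleton R H, Goodwin G C. Adaptive control of time-varying linear systems. IEEE Trans Automat Control, 1988, 33: 150–155
10. Bartos M, Köhler J, Dörfler F, Zeilinger M N. Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters. arXiv:2511.08236, 2025
11. Luo Y, Gupta V, Kolar M. Dynamic regret minimization for control of non-stationary linear dynamical systems. arXiv:2111.03772, 2021
12. Polderman J W. On the necessity of identifying the true parameter in adaptive LQ control. Syst Control Lett, 1986, 8: 87–91
13. Simchowitz M, Foster D J. Naive exploration is optimal for online LQR. In: Proceedings of the 37th International Conference on Machine Learning, 2020
14. Lee B D, Toso L F, Zhang T T C K, et al. Regret analysis of multi-task representation learning for linear-quadratic adaptive control. arXiv:2407.05781, 2024
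15. Liu Z B. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026
16. Xu Z P, Xu Z F, Jiang R, et al. Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. arXiv:2403.01636, 2024
17. Woo J, Joshi G, Chi Y. Exploration via exploitation: the blessing of reward diversity in personalized federated RL. arXiv:2611.12964, 2026
18. Hassibi B, Sayed A H, Kailath T. $H^\infty$ optimality of the LMS algorithm. IEEE Trans Signal Process, 1996, 44: 267–280
19. Johansson R. Global Lyapunov stability and exponential convergence of direct adaptive control. Int J Control, 1989, 50: 859–869
20. Guo L, Ljung L. Performance analysis of general tracking algorithms. IEEE Trans Automat Control, 1995, 40: 1388–1402
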